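# Beyond Exact Planning in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must dynamic programming lose when its objective is not an exponential utility? Marthe, Garivier and Vernade showed that, in undiscounted finite-horizon problems, exponential utilities are the only Wasserstein-continuous functionals of the return that greedy distributional planning optimizes exactly. We prove a quantitative version that needs no continuity and covers every backward recursion. Let $d$ be the uniform distance from a certainty equivalent to the exponential utilities. At every horizon $H\ge2$, the smallest worst-case loss of a backward planner lies between $d/2$ and $2d$, and both constants are optimal. We deduce an exact classification that assumes neither continuity, monotonicity nor measurability. For bounded rewards, the same distance, restricted to returns of order $H$, governs the growth of the loss with the horizon.

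## 1 Introduction

Dynamic programming solves a Markov Decision Process (MDP) from the last step to the first, fixing each decision before looking at the steps that precede it. Nothing is lost in this way when the objective is the expected return or an exponential utility (Howard and Matheson, 1972). Distributional Reinforcement Learning (DistRL) propagates whole return distributions (Bellemare et al., 2023), so the same recursion can be run with any statistical functional as its criterion.

Marthe et al. (2023, Theorem 2) determined when this succeeds among $W_1$-continuous functionals: the greedy recursion is always optimal only for monotone transformations of exponential utilities, the mean included. Their theorem leaves room for a discontinuous functional to be optimizable, or for a recursion other than the greedy one to do better. It also leaves open whether a functional far from every exponential utility can be optimized up to a small error.

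This paper therefore asks two questions:

* (i) How well can a given functional be optimized by an arbitrary backward recursion?
* (ii) Which functionals are optimized exactly when no regularity is assumed?

Our main result, Theorem 1, answers (i) up to optimal universal constants: the unavoidable loss is the distance from the functional to the exponential utilities. In particular, scalar dynamic programming with a suitable exponential utility is within a constant factor of every backward planner, distributional or not. Theorem 2 answers (ii) for all functionals that rank each distribution between two sure returns, and it contains the theorem of Marthe et al. Theorem 3 treats rewards in $[-1,1]$.

The proofs do not use the Expected Utility Theorem. They rest on a convolution identity that turns two inconsistent choices of a planner into a deterministic loss of return.

## 2 Background

Let $\mathcal P$ be the set of compactly supported probability laws on $\mathbb R$, and $\mathcal P_R$ the set of those supported in $[-R,R]$. We write $I_\mu$ for the convex hull of the support of $\mu$, $\tau_c\mu=\delta_c*\mu$ for its translate, and $|\alpha|$ for the mass of a nonnegative measure $\alpha$. A *functional* is any map $s:\mathcal P\to\mathbb R$. It is a *certainty equivalent* if $s(\delta_x)=x$ for all $x$. It is *cash additive* if $s(\tau_c\mu)=s(\mu)+c$ for all $\mu$ and $c$.

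We use the model of Marthe et al. (2023). An MDP has finite state and action sets, a horizon $H$, transitions $p_h(x,a,\cdot)$ and reward laws $\varrho_h(x,a)\in\mathcal P$. A policy $\pi=(\pi_1,\dots,\pi_H)$ is a sequence of maps from states to actions. Its return distributions are given by $\eta^\pi_{H+1}=\delta_0$ and

$$\eta_h^\pi(x)=\varrho_h(x,a)*\sum_{x'}p_h(x,a,x')\,\eta^\pi_{h+1}(x'),\qquad a=\pi_h(x).\tag{1}$$

### 2.1 Backward planners

For $h=H,\dots,1$, the *greedy planner* $G_s$ selects in each state an action that maximizes $s$ of the right-hand side of (1). It breaks ties by a fixed order. Following Marthe et al., $s$ is *Bellman optimizable* if this recursion yields an $s$-optimal policy in every MDP, however ties are broken. Our lower bounds use only one feature of the recursion.

**Definition 1 (Backward planner).** A *backward planner* $B$ assigns a policy $\pi=B(\mathcal M)$ to each MDP $\mathcal M$, in such a way that $\pi_h$ depends only on the state and action sets, on $H$, and on $(p_k,\varrho_k)_{k\ge h}$.

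Such a planner may use unlimited computation, keep any information about later steps, and change its criterion from one state or step to another. Its loss and the minimax loss are

$$\mathrm{Loss}_H(B,s)=\sup_{\mathcal M,x,\pi}\Big[s\big(\eta_1^\pi(x)\big)-s\big(\eta_1^{B(\mathcal M)}(x)\big)\Big],\qquad L_H(s)=\inf_B\mathrm{Loss}_H(B,s),$$

where $\mathcal M$ ranges over the MDPs of horizon $H$.

### 2.2 Exponential utilities

For real $\lambda\ne0$, let

$$U_\lambda(\mu)=\frac1\lambda\log\int e^{\lambda x}\,\mu(dx).$$

Let $U_0$ be the mean, $U_{-\infty}(\mu)=\min I_\mu$ and $U_{+\infty}(\mu)=\max I_\mu$. We use three standard facts.

* The map $\lambda\mapsto U_\lambda(\mu)$ is continuous and nondecreasing on $\overline{\mathbb R}=[-\infty,+\infty]$.
* $U_\lambda(\mu*\nu)=U_\lambda(\mu)+U_\lambda(\nu)$.
* For fixed weights, $U_\lambda(\sum_ip_i\mu_i)$ is a nondecreasing function of the numbers $U_\lambda(\mu_i)$.

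By the last two facts and backward induction, $U_\lambda$ and $-U_\lambda$ are Bellman optimizable. The *exponential planner* $E_\lambda=G_{U_\lambda}$ only needs to propagate one number per state. For a certainty equivalent $s$, define

$$d(s)=\min_{\lambda\in\overline{\mathbb R}}\ \sup_{\mu\in\mathcal P}|s(\mu)-U_\lambda(\mu)|\ \in[0,\infty].$$

The minimum exists because the supremum is lower semicontinuous in $\lambda$.

## 3 Sure Losses

This section involves no objective $s$. Its starting point is that, for a suitable distribution of past rewards, taking one gamble cannot be distinguished from taking another.

**Lemma 1 (Exchange identities).**

*(a) Let $\lambda\in\mathbb R$, $\mu,\nu\in\mathcal P$, $u=U_\lambda(\mu)$ and $v=U_\lambda(\nu)$. There are nonnegative measures $\alpha$ on $I_\nu$ and $\beta$ on $I_\mu$ with $|\alpha|+|\beta|=1$ and*

$$\alpha*\mu+\beta*\delta_v=\alpha*\delta_u+\beta*\nu.\tag{2}$$

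*(b) Let $\mu\in\mathcal P$ and $b\neq0$. Put $u=\max I_\mu$ if $b>0$, and $u=\min I_\mu$ if $b<0$. There are compactly supported nonnegative measures $\alpha,\beta$ with $|\alpha|+|\beta|=1$ and*

$$\alpha*\mu+\beta*\delta_b=\alpha*\delta_u+\beta.$$

Now let $\succeq$ be a reflexive relation on $\mathcal P$, not necessarily transitive. We read $\mu\succeq\nu$ as "$\mu$ is chosen over $\nu$".

**Definition 2 (Sure loss).** A number $a>0$ is a *sure loss* of $\succeq$ if there are pairs $\mu_1\succeq\nu_1$ and $\mu_2\succeq\nu_2$, and compactly supported nonnegative measures $\alpha_1,\alpha_2$ with $|\alpha_1|+|\alpha_2|=1$, such that

$$\alpha_1*\nu_1+\alpha_2*\nu_2=\tau_aM,\qquad\text{where } M=\alpha_1*\mu_1+\alpha_2*\mu_2.\tag{3}$$

It is *$R$-local* if $a\le2R$ and these objects can be chosen with $\mu_i,\nu_i\in\mathcal P_R$, with $M\in\mathcal P_{2R}$, and with each $\alpha_i$ supported in $[-R,3R]$.

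Here $\alpha_i$ describes the probability of reaching decision $i$ and the reward collected on the way. Equation (3) says that reversing both decisions shifts the whole return distribution upward by $a$.

**Lemma 2.** *Let $0\le a^*<\infty$. If no sure loss of $\succeq$ exceeds $a^*$, there is a single $\lambda\in\overline{\mathbb R}$ such that, for all $\mu\in\mathcal P$ and $c\in\mathbb R$,*

$$\mu\succeq\delta_c\ \Rightarrow\ c-U_\lambda(\mu)\le a^*,\qquad\quad \delta_c\succeq\mu\ \Rightarrow\ U_\lambda(\mu)-c\le a^*.\tag{4}$$

*If no $R$-local sure loss exceeds $a^*$, the same conclusion holds for all $\mu\in\mathcal P_R$ and $c\in I_\mu$.*

Each choice between a gamble and a sure amount confines $\lambda$ to a half-line. If two such half-lines are disjoint, identity (2) at a parameter between them produces a sure loss. Both lemmas are proved in Appendix A.

## 4 Planning

### 4.1 Approximate planning

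A backward planner cannot adapt a choice to the earlier steps. A good planner must therefore make choices that are good after every possible past. We call $\succeq$ *complete* if $\mu\succeq\nu$ or $\nu\succeq\mu$ for all $\mu,\nu$.

**Lemma 3.** *Let $s$ be a functional and $B$ a backward planner with $\mathrm{Loss}_H(B,s)\le\varepsilon$ for some $H\ge2$. There is a complete relation $\succeq$ on $\mathcal P$ such that*

$$s\Big(\rho*\sum_ip_i\nu_i\Big)\le s\Big(\rho*\sum_ip_i\mu_i\Big)+\varepsilon\tag{5}$$

*for every $\rho\in\mathcal P$, every finite probability vector $(p_i)$ and all pairs $\mu_i\succeq\nu_i$. If $B=G_s$, we can also require that $\mu\succeq\nu$ imply $s(\mu)\ge s(\nu)$.*

Combining Lemmas 2 and 3 leads to our main result.

**Theorem 1.** *Let $s:\mathcal P\to\mathbb R$ be any map with $s(\delta_x)=x$ for all $x$. For every $H\ge2$,*

$$\tfrac12\,d(s)\ \le\ L_H(s)\ \le\ 2\,d(s),\qquad\qquad \mathrm{Loss}_H(G_s,s)\ \ge\ d(s).$$

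*An exponential planner achieves the upper bound. None of the three constants can be improved in this statement.*

Thus a guarantee of $\varepsilon$ on two-step problems already places $s$ within $2\varepsilon$ of one exponential utility, uniformly over all of $\mathcal P$. Taking $\varepsilon=0$, the $U_\lambda$ are the only certainty equivalents that any backward planner optimizes exactly. The proof also compares planners directly.

**Corollary 1.** *Let $s$ be a certainty equivalent, and suppose that some backward planner has loss at most $\varepsilon<\infty$ at some horizon $H\geq 2$. Then one exponential planner has loss at most $4\varepsilon$ at every horizon. If $s$ is cash additive, the bound improves to $2\varepsilon$, and this factor $2$ is optimal.*

The inequalities are proved in Appendix B and their tightness in Appendix C.

### 4.2 Exact planning

We now drop the normalization $s(\delta_x)=x$. Call $s$ *bracketed* if for each $\mu\in\mathcal P$ there are real numbers $x,y$, possibly outside $I_\mu$, with $s(\delta_x)\le s(\mu)\le s(\delta_y)$.

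**Theorem 2.** *A functional $s$ is bracketed and Bellman optimizable if and only if it is constant or $s=\psi\circ U_\lambda$ for some $\lambda\in\overline{\mathbb R}$ and some strictly monotone $\psi:\mathbb R\to\mathbb R$.*

Every $W_1$-continuous Bellman optimizable functional is bracketed (Appendix B.3), and continuity rules out $\lambda=\pm\infty$. This recovers the theorem of Marthe et al.

Bracketing cannot be removed. The functional $s(\mu)=\sum_xe^x\mu(\{x\})$ is nonnegative, affine under mixtures and multiplicative under convolution, so it is Bellman optimizable. It is positive on Dirac masses and vanishes on all atomless laws, so it does not have the stated form.

## 5 Planning with Bounded Rewards

The hard instances behind Theorem 1 are short but may have large rewards. Since Lemma 1 controls the supports of $\alpha$ and $\beta$, the argument also works at a fixed scale. Let $L_H^{\mathrm b}(s)$ be the minimax loss over the MDPs of horizon $H$ with rewards in $[-1,1]$.

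Call $s$ *internal* if $\psi(x)=s(\delta_x)$ is continuous and nondecreasing and $\psi(\min I_\mu)\le s(\mu)\le\psi(\max I_\mu)$ for all $\mu$. This covers quantiles, distorted means, and expected utilities with a continuous nondecreasing utility function, each in its own units. Set

$$d_R(s)=\min_{\lambda\in\overline{\mathbb R}}\ \sup_{\mu\in\mathcal P_R}\big|s(\mu)-\psi(U_\lambda(\mu))\big|.$$

**Theorem 3.** *For every internal functional $s$ and every $H\ge10$,*

$$\tfrac14\,d_{\lfloor (H-2)/8\rfloor}(s)\ \le\ L_H^{\mathrm b}(s)\ \le\ 2\,d_H(s).$$

For example, for any $\gamma\ge0$, a loss of $O(H^\gamma)$ is achievable if and only if $d_R(s)=O(R^\gamma)$.

**Corollary 2.** *Let $s$ be a positively homogeneous functional with $s(\mu)\in I_\mu$ for all $\mu$. If $s$ is the mean, the minimum or the maximum, then $L_H^{\mathrm b}(s)=0$. Otherwise $L_H^{\mathrm b}(s)=\Theta(H)$.*

The second case includes the Value at Risk, the CVaR and the Entropic Value at Risk (EVaR) at every level in $(0,1)$. The proofs are in Appendix D.

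## 6 Discussions and Related Work

**Exact characterizations.** The special role of exponential means goes back to the theory of quasi-arithmetic means (Hardy et al., 1934, Chapter III) and of premium principles (Gerber, 1974). Kupper and Schachermayer (2009) proved that law-invariant, relevant, time-consistent dynamic risk measures are entropic, and Beiglböck et al. (2026) give a version with finitely many periods. Mu et al. (2024) proved that monotone additive statistics are mixtures of the $U_\lambda$. Benyamine et al. (2026) use that result to classify the monotone risk measures that admit dynamic programming under model uncertainty.

These works concern exact identities and assume monotonicity or continuity. For monotone cash-additive functionals, Theorem 2 is essentially a restatement of this classical theory, and its novelty lies in removing those hypotheses. We know of no earlier quantitative result like Theorems 1 and 3.

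**Approximate time consistency.** Theorem 1 also gives a stable form of the Kupper–Schachermayer characterization. Let $s$ be a cash-additive certainty equivalent that is monotone for stochastic dominance. Suppose that replacing a bounded variable $X$ by $s(\mathrm{law}(X\mid Y))$ never changes the value of $s$ by more than $\varepsilon$. Take $Y$ to be the first reward and the second state, under the greedy policy and under a competitor. Monotonicity then gives $\mathrm{Loss}_2(G_s,s)\le2\varepsilon$, and hence $d(s)\le2\varepsilon$.

**Origins of the method.** Rabin and Weizsäcker (2009) showed that an agent who treats decisions separately, and whose absolute risk aversion is not constant, can be led to a stochastically dominated outcome. Lemma 2 is a quantitative result in that spirit, for arbitrary choice relations. The kernel in Lemma 1 is a one-dimensional Green function, familiar from Skorokhod embedding (Chacon and Walsh, 1976). The averaging in Step 3 of Appendix B.2 adapts the argument of Hyers (1941). The two-step test problems extend those of Marthe et al.

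**Planners outside our scope.** Policies that observe the accumulated reward can optimize many more functionals (Bäuerle and Ott, 2011; Ávila Pires et al., 2025). One can also run several exponential planners and select among their policies at the end (Hau et al., 2023; Marthe et al., 2025). That selection makes late decisions depend on early steps, and Corollary 2 shows that such dependence is necessary for EVaR. Finally, in the generality of Theorem 1 it matters that policies are deterministic: uniform randomization maximizes the certainty equivalent $2\max I_\mu-\min I_\mu$.

## 7 Conclusion

The characterization of exponential utilities by dynamic programming is stable, and it depends neither on continuity nor on the greedy rule. The worst-case cost of planning backward is, up to optimal constants, the distance from the objective to the exponential family. For this criterion, storing return distributions improves on scalar dynamic programming by at most a constant factor.

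## A Proofs for sure losses

A hat denotes the Fourier transform, $\hat\mu(t)=\int e^{itx}\mu(dx)$.

### A.1 Proof of Lemma 1

**(a)** If $\mu$ is a Dirac mass, take $\alpha=\delta_v$ and $\beta=0$. Assume now that it is not. Let $w(x)=(e^{\lambda x}-1)/\lambda$, with $w(x)=x$ if $\lambda=0$. Then $w$ is increasing, $\int w\,d\mu=w(u)$, and $w(x-y)=e^{-\lambda y}(w(x)-w(y))$. Define

$$g_\mu(y)=\int w(x-y)_+\,\mu(dx)-w(u-y)_+=e^{-\lambda y}\Big[\int\big(w(x)-w(y)\big)_+\mu(dx)-\big(w(u)-w(y)\big)_+\Big].$$

This function is continuous, and it is nonnegative by Jensen's inequality. It vanishes for $y\notin I_\mu$, because $w(x)-w(y)$ then has constant sign on $I_\mu$.

Let $f$ be smooth and compactly supported. Since $w(0)=0$ and $w'-\lambda w=1$, integration by parts gives

$$\int_{-\infty}^xw(x-y)\big(f''(y)-\lambda f'(y)\big)\,dy=\int_{-\infty}^xf'(y)\,dy=f(x).$$

By Fubini's theorem, $\int f\,d\mu-f(u)=\int g_\mu\,(f''-\lambda f')\,dy$. Choosing $f(x)=e^{itx}$ on a neighborhood of $I_\mu$, we obtain

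$$\hat\mu(t)-e^{itu}=(-t^2-i\lambda t)\,\hat g_\mu(t).$$

In particular $g_\mu\not\equiv0$. The same formula holds for $(\nu,v)$, so

$$\hat g_\nu(t)\big(\hat\mu(t)-e^{itu}\big)=\hat g_\mu(t)\big(\hat\nu(t)-e^{itv}\big).$$

Let $Z=\int(g_\mu+g_\nu)\,dy>0$, and let $\alpha$ and $\beta$ have densities $g_\nu/Z$ and $g_\mu/Z$. By uniqueness of Fourier transforms, $\alpha*(\mu-\delta_u)=\beta*(\nu-\delta_v)$, which is (2).

**(b)** By reflection we may assume $b>0$. Let $k=\mathbf 1_{[0,b]}$ and $g(y)=\mu((-\infty,y])\mathbf 1_{y<u}$. Both functions are nonnegative and compactly supported, and

$$it\,\hat k(t)=e^{itb}-1,\qquad it\,\hat g(t)=e^{itu}-\hat\mu(t).$$

Hence $k*(\delta_u-\mu)=g*(\delta_b-\delta_0)$. Take $\alpha$ and $\beta$ with densities $k/Z$ and $g/Z$, where $Z=\int(k+g)\,dy$. ∎

### A.2 Proof of Lemma 2

To each pair $\mu\succeq\delta_c$ and each pair $\delta_{c'}\succeq\nu$, associate respectively

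$$J=\{\lambda\in\overline{\mathbb R}:c-U_\lambda(\mu)\le a^*\},\qquad J'=\{\lambda\in\overline{\mathbb R}:U_\lambda(\nu)-c'\le a^*\}.$$

We must find a point common to all these sets.

**Step 1: the sets are nonempty.** Let $u=\max I_\mu$, and suppose that $a=c-u>a^*$. Lemma 1(b) with $b=a$ gives

$$\alpha*\delta_c+\beta*\delta_a=\tau_a(\alpha*\delta_u+\beta)=\tau_a(\alpha*\mu+\beta*\delta_a).$$

Since $\mu\succeq\delta_c$ and $\delta_a\succeq\delta_a$, the number $a$ is a sure loss, a contradiction. Thus $+\infty\in J$.

Similarly, let $u=\min I_\nu$, and suppose that $a=u-c'>a^*$. Lemma 1(b) for $\nu$ with $b=-a$ gives

$$\alpha*\nu+\beta*\delta_{-a}=\alpha*\delta_u+\beta=\tau_a(\alpha*\delta_{c'}+\beta*\delta_{-a}),$$

so $a$ is again a sure loss. Thus $-\infty\in J'$. By continuity and monotonicity in $\lambda$, we can write $J=[\ell,+\infty]$ and $J'=[-\infty,\ell']$ with $\ell,\ell'\in\overline{\mathbb R}$.

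**Step 2: each $J$ meets each $J'$.** Suppose that $\ell'<\ell$. Put $a_1(\lambda)=c-U_\lambda(\mu)$ and $a_2(\lambda)=U_\lambda(\nu)-c'$. Then

$$a_1(\ell')>a^*\ge a_2(\ell'),\qquad a_1(\ell)\le a^*<a_2(\ell).$$

So $a_1$ and $a_2$ take a common value $a$ at some $\lambda\in(\ell',\ell)$. This $\lambda$ is finite, and $a>a^*$ because $\lambda\notin J$.

Apply Lemma 1(a) at this $\lambda$, noting that $c=u+a$ and $c'=v-a$. With $\alpha_1=\alpha$ and $\alpha_2=\tau_a\beta$,

$$M:=\alpha_1*\mu+\alpha_2*\delta_{c'}=\alpha*\mu+\beta*\delta_v,$$

$$\alpha_1*\delta_c+\alpha_2*\nu=\tau_a(\alpha*\delta_u+\beta*\nu)=\tau_aM.$$

Thus $a$ is a sure loss, a contradiction.

Every left endpoint $\ell$ is therefore at most every right endpoint $\ell'$, and the supremum of the left endpoints belongs to all the sets.

**Local version.** Keep only the pairs with $\mu,\nu\in\mathcal P_R$, $c\in I_\mu$ and $c'\in I_\nu$. The conclusion of Step 1 is then automatic. In Step 2 we have $a=c-u\le2R$, the measures $\alpha,\beta$ are supported in $[-R,R]$, and $M\in\mathcal P_{2R}$. The sure loss produced is therefore $R$-local. ∎

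## B Proof of the main results

### B.1 Proof of Lemma 3

A *menu* is a subset of $\mathcal P$ with one or two elements. A *choice function* selects one element of each menu. It defines a complete relation, with $\mu\succeq\nu$ when $\mu$ is selected from $\{\mu,\nu\}$. The choice functions form a product of finite sets, which is compact by Tychonoff's theorem.

For a finite set $F\subset\mathcal P$, let $C_F$ be the set of choice functions that satisfy (5) whenever all the $\mu_i,\nu_i$ lie in $F$. Membership depends on finitely many coordinates, so $C_F$ is closed. We show that it is nonempty.

Consider MDPs with two actions, a state $x_0$, and a state $x_Q$ for each menu $Q\subset F$. At step 2, the reward laws of the two actions in $x_Q$ are the elements of $Q$. All other rewards at steps $h\ge2$ are zero, and transitions at these steps leave the state unchanged. By Definition 1, the rule $\pi_2$ returned by $B$ does not depend on the data of step 1. It defines a choice on the menus in $F$, which we extend arbitrarily to the other menus.

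Now take pairs $\mu_i\succeq\nu_i$ in $F$. At step 1, let both actions in $x_0$ have reward law $\rho$ and lead to $x_{\{\mu_i,\nu_i\}}$ with probability $p_i$, adding probabilities when a menu is repeated. The planner's return has law $\rho*\sum p_i\mu_i$. The policy that reverses every decision at step 2 has return law $\rho*\sum p_i\nu_i$. The bound on the loss gives (5), so $C_F\ne\emptyset$.

Since $C_{F\cup F'}\subset C_F\cap C_{F'}$, compactness gives a choice function that lies in every $C_F$. When $B=G_s$, add to the definition of $C_F$ that the selected element maximizes $s$ on each menu in $F$. The same argument applies. ∎

### B.2 Proof of Theorem 1 and Corollary 1

**Upper bound.** Let $\lambda$ attain $d(s)$. If $M$ is the return law of $E_\lambda$ and $N$ that of another policy, then $U_\lambda(N)\le U_\lambda(M)$. Hence $s(N)-s(M)\le2d(s)$.

**Lower bounds.** Let $\mathrm{Loss}_H(B,s)\le\varepsilon<\infty$, and let $\succeq$ be given by Lemma 3.

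*Step 1: the planner's threshold.* Define $m(\mu)=\sup\{c:\mu\succeq\delta_c\}$. Inequality (5) with one pair and $\rho=\delta_b$ gives

$$\mu\succeq\delta_c\Rightarrow c+b\le s(\tau_b\mu)+\varepsilon,\qquad \delta_c\succeq\mu\Rightarrow s(\tau_b\mu)\le c+b+\varepsilon.$$

With $b=0$ and completeness, these show that the set defining $m(\mu)$ is nonempty and bounded above. Completeness also gives $\delta_c\succeq\mu$ for all $c>m(\mu)$. Letting $c$ tend to $m(\mu)$ in each implication, we obtain

$$|s(\tau_b\mu)-m(\mu)-b|\le\varepsilon\qquad\text{for all }\mu\in\mathcal P,\ b\in\mathbb R.\tag{6}$$

If $B=G_s$, the last assertion of Lemma 3 gives $m=s$.

*Step 2: a first approximation.* Let $a$ be a sure loss as in (3). Write $\alpha_i=p_i\rho_i$ with $\rho_i\in\mathcal P$, discarding any term of zero mass. Fix $c>4\varepsilon$. By (6) and then (5),

$$s\big(\tau_c(\rho_i*\mu_i)\big)\ge s(\rho_i*\mu_i)+c-2\varepsilon\ge s(\rho_i*\nu_i)+c-3\varepsilon>s(\rho_i*\nu_i)+\varepsilon.$$

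By (5), this rules out $\rho_i*\nu_i\succeq\tau_c(\rho_i*\mu_i)$. Hence $\tau_c(\rho_i*\mu_i)\succeq\rho_i*\nu_i$.

Apply (5) to these pairs, with weights $p_i$ and $\rho=\delta_0$. It gives $s(\tau_aM)\le s(\tau_cM)+\varepsilon$, so $a\le c+3\varepsilon$ by (6). Thus no sure loss exceeds $7\varepsilon$. Lemma 2 provides $\lambda\in\overline{\mathbb R}$ with $|m-U_\lambda|\le7\varepsilon$ on $\mathcal P$, and therefore

$$|s-U_\lambda|\le8\varepsilon\quad\text{on }\mathcal P.\tag{7}$$

*Step 3: the optimal constant.* Let $\mu\succeq\nu$. Apply (5) to this pair with $\rho=\mu^{*k}*\nu^{*(n-1-k)}$, and sum over $k=0,\dots,n-1$. The sum telescopes to $s(\nu^{*n})\le s(\mu^{*n})+n\varepsilon$. By (7) and the additivity of $U_\lambda$,

$$nU_\lambda(\nu)\le nU_\lambda(\mu)+n\varepsilon+16\varepsilon.$$

Dividing by $n$ and letting $n\to\infty$ gives

$$\mu\succeq\nu\ \Rightarrow\ U_\lambda(\nu)\le U_\lambda(\mu)+\varepsilon.\tag{8}$$

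Taking either law to be a Dirac mass, we get $|m-U_\lambda|\le\varepsilon$. With (6), this yields $|s-U_\lambda|\le2\varepsilon$, so $d(s)\le2\varepsilon$. For the greedy planner $m=s$, so $d(s)\le\varepsilon$. This proves the inequalities of Theorem 1.

**Corollary 1.** The bound $4\varepsilon$ follows from $|s-U_\lambda|\le2\varepsilon$, as in the upper bound above.

Suppose now that $s$ is cash additive, and let $U_\lambda(M)\ge U_\lambda(N)$. For $c>\varepsilon$, (8) rules out $N\succeq\tau_cM$. Hence $\tau_cM\succeq N$, and (5) gives $s(N)\le s(M)+c+\varepsilon$. Letting $c\downarrow\varepsilon$ shows that $E_\lambda$ loses at most $2\varepsilon$ at every horizon. ∎

### B.3 Proof of Theorem 2

The listed functionals are bracketed, and they are Bellman optimizable by Section 2.2. Conversely, let $s$ be bracketed and Bellman optimizable, and put $\psi(x)=s(\delta_x)$.

Consider the two-step MDP that pays $\rho$, moves to state $i$ with probability $p_i$, and there offers $\mu_i$ or $\nu_i$. Breaking ties toward $\mu_i$ shows that

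$$s(\mu_i)\ge s(\nu_i)\ \text{ for all }i\quad\Longrightarrow\quad s\Big(\rho*\sum p_i\mu_i\Big)\ge s\Big(\rho*\sum p_i\nu_i\Big).\tag{9}$$

This contains the Independence and Translation properties of Marthe et al. Taking $\rho=\delta_b$ and $\rho=\delta_{-b}$ shows that translations preserve both weak and strict comparisons.

**Step 1: $\psi$ is constant or strictly monotone.** If $\psi(c)>\psi(0)$ for all $c>0$, then $\psi$ is strictly increasing, by translation. Suppose instead that $\psi(c)\le\psi(0)$ for some $c>0$. Let $M=\mathrm{Unif}[0,c]$. For $0<a<c$,

$$M=\tfrac ac\,\mathrm{Unif}[0,a]*\delta_0+\big(1-\tfrac ac\big)\mathrm{Unif}[a,c],$$

$$\tau_aM=\tfrac ac\,\mathrm{Unif}[0,a]*\delta_c+\big(1-\tfrac ac\big)\mathrm{Unif}[a,c].$$

Two applications of (9) give $s(\tau_aM)\le s(M)$. By translation and iteration, this holds for all $a>0$.

Choose $x,y$ with $\psi(x)\le s(M)\le\psi(y)$. Then

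$$\psi(x+a)\le s(\tau_aM)\le\psi(y)\qquad\text{for all }a>0.$$

If some $b>0$ had $\psi(b)>\psi(0)$, translation would give $\psi(y+nb)>\psi(y)$ for every $n\ge1$. This contradicts the last display as soon as $y+nb>x$. So $\psi(b)\le\psi(0)$ for all $b>0$, and $\psi$ is nonincreasing.

We have shown that $\psi$ is strictly increasing or nonincreasing. Reflecting all rewards preserves the hypotheses, so $\psi$ is also strictly decreasing or nondecreasing. The claim follows.

If $\psi$ is constant, bracketing makes $s$ constant. Otherwise, since $U_\lambda(-X)=-U_{-\lambda}(X)$, reflection lets us assume that $\psi$ is strictly increasing.

**Step 2: certainty equivalents exist.** Let $m(\mu)=\sup\{c:\psi(c)\le s(\mu)\}$, which is finite by bracketing. For $c<m(\mu)<c'$ we have $\psi(c)\le s(\mu)\le\psi(c')$. Therefore

$$\psi(c+b)\le s(\tau_b\mu)\le\psi(c'+b)\qquad\text{for every }b.$$

A monotone function has continuity points, so we can choose $b$ with $\psi$ continuous at $m(\mu)+b$. Letting $c,c'\to m(\mu)$ gives $s(\tau_b\mu)=\psi(m(\mu)+b)$. Translating back gives $s(\mu)=\psi(m(\mu))$.

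**Step 3: conclusion.** The functional $m$ is a certainty equivalent, and it orders laws exactly as $s$ does. It is thus Bellman optimizable. Theorem 1 gives $d(m)=0$, that is, $m=U_\lambda$ for some $\lambda\in\overline{\mathbb R}$. ∎

**Continuity implies bracketing.** Let $s$ be $W_1$-continuous and Bellman optimizable, and let $\mu\in\mathcal P$. Then $\psi$ attains its minimum and maximum over $I_\mu$, say at $x$ and $y$. Property (9) did not use bracketing, and it gives $\psi(x)\le s(\nu)\le\psi(y)$ for every finitely supported $\nu$ on $I_\mu$. Such laws approximate $\mu$ in $W_1$, so the same bounds hold for $\mu$.

## C About the tightness of the constants

**The lower bounds and the factor 2 in Corollary 1.** Let $A(\mu)=\sum_x\mu(\{x\})\in[0,1]$ be the total mass of the atoms of $\mu$. It is affine under mixtures and multiplicative under convolution. Consider the cash-additive certainty equivalent

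$$s=U_0+1-A.$$

Taking $\lambda=0$ gives $d(s)\le1$. On $\mathrm{Unif}[0,t]$ we have $s-U_\lambda\ge1-t$ for every $\lambda$ and every $t>0$. Hence $d(s)=1$.

Let $H=2$ and $\theta\in\{\frac12,1\}$. Consider the backward planner that maximizes $U_0-\theta A$ at step 2 and is greedy for $s$ at step 1. For $\theta=1$ this is $G_s$. Let $\mu_x$ be the reward law it selects at step 2 in state $x$.

Take any competing policy. Let its first action have reward law $\rho$ and transition probabilities $(p_x)$, and let it select $\nu_x$ at step 2. Put $\Delta_x=A(\nu_x)-A(\mu_x)\in[-1,1]$. The planner's choice ensures that $U_0(\nu_x)-U_0(\mu_x)\le\theta\Delta_x$, so

$$s\Big(\rho*\sum p_x\nu_x\Big)-s\Big(\rho*\sum p_x\mu_x\Big)\le\big(\theta-A(\rho)\big)\sum p_x\Delta_x\le\theta.$$

The planner's own first action is at least as good, so its loss is at most $\theta$. Together with the inequalities of Theorem 1, this gives $L_2(s)=\frac12d(s)$ and $\mathrm{Loss}_2(G_s,s)=d(s)$.

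Moreover, every $E_\lambda$ prefers $\delta_{2t}$ to $\mathrm{Unif}[0,t]$, and thereby loses $1-3t/2$. Letting $t\downarrow0$ shows that its loss is at least $1=2L_2(s)$.

**The upper bound.** Let $s=U_0+g$, where $g(\mu)$ equals $0$, $1$ or $-1$ according as the support of $\mu$ has one, two, or more than two points. Then $d(s)\le1$.

At step 2, let one state offer the menu $\{\delta_0,\delta_1\}$, and let three other states pay $0$, $1$ and $2$ for sure. All other rewards are zero. A backward planner rejects $\delta_y$ for some $y\in\{0,1\}$, whatever the data of step 1.

Let step 1 lead to the menu with probability $p\in(0,1)$, and to each of the sure payments $y$ and $2$ with probability $(1-p)/2$. The planner's return has three atoms. Reversing its decision leaves two atoms and changes the mean by $p$ in absolute value, so the loss is at least $2-p$. Letting $p\downarrow0$ gives $L_H(s)\geq 2$. Hence $L_H(s)=2d(s)=2$ for every $H\ge2$. ∎

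## D Proofs for bounded rewards

### D.1 Proof of Theorem 3

All returns lie in $\mathcal P_H$ and $\psi$ is nondecreasing, so the upper bound follows as in Appendix B.2. For the lower bound, let $R=\lfloor(H-2)/8\rfloor\ge1$. Let $B$ be a backward planner with loss at most $\varepsilon$ on the MDPs of horizon $H$ with rewards in $[-1,1]$.

**Step 1: paying in installments.** Let $n\ge2$ be an integer. Each $z\in[-n,n]$ can be written as $j+r$, where $j$ is a nearest integer to $z$ in $[-(n-1),n-1]$, with ties broken in a fixed way, and $|r|\le1$. Any law in $\mathcal P_n$ can therefore be paid as follows. A transition draws $j$ and stores it in the state. The next step pays a draw from the conditional law of $r$ given $j$. Each of the following $n-1$ steps pays $j/(n-1)$.

Given a finite set $F\subset\mathcal P_{2R}$, use the states $(Q,j)$, where $Q\subset F$ is a menu and $j$ is an integer with $|j|<6R$. There are two actions, which differ only at step $6R+2$.

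* Step 1 pays zero and draws $(Q,j)$.
* Steps $2,\dots,6R+1$ pay a law of $\mathcal P_{6R}$ that may depend on $Q$, and end in the state $(Q,0)$.
* Step $6R+2$ pays zero. The action associated with $\mu\in Q$ leads to $(\{\mu\},j)$, with $j$ drawn so as to pay $\mu$ in $2R$ installments.
* Steps $6R+3,\dots,8R+2$ pay these installments. Any later steps pay zero.

The state space and the data from step $6R+2$ onward depend only on $F$. The argument of Appendix B.1 therefore gives a complete relation $\succeq$ on $\mathcal P_{2R}$ such that

$$s\Big(\sum_i\alpha_i*\nu_i\Big)\le s\Big(\sum_i\alpha_i*\mu_i\Big)+\varepsilon\tag{10}$$

for any finitely many pairs $\mu_i\succeq\nu_i$ and any nonnegative measures $\alpha_i$ on $[-6R,6R]$ with $\sum_i|\alpha_i|=1$.

**Step 2: thresholds.** For $\mu\in\mathcal P_{2R}$, define

$$m(\mu)=\sup\big(\{\min I_\mu\}\cup\{c\in I_\mu:\mu\succeq\delta_c\}\big)\in I_\mu.$$

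We claim that

$$|s(\tau_b\mu)-\psi(m(\mu)+b)|\le\varepsilon\qquad\text{for }|b|\le6R.\tag{11}$$

Each $c$ in the set defining $m(\mu)$ satisfies $\psi(c+b)\le s(\tau_b\mu)+\varepsilon$, by internality or by (10). Continuity of $\psi$ gives one half of (11). The other half follows from internality if $m(\mu)=\max I_\mu$. Otherwise $\delta_c\succeq\mu$ for all $c\in(m(\mu),\max I_\mu]$, so $s(\tau_b\mu)\le\psi(c+b)+\varepsilon$, and we let $c\downarrow m(\mu)$.

**Step 3: local sure losses are small.** Let $a$ be an $R$-local sure loss, with $\alpha_i$ and $M$ as in Definition 2. For $x\in[-R,R]$, put $b=x-m(M)\in[-3R,3R]$. The measures $\tau_b\alpha_i$ are supported in $[-4R,6R]$, and $|a+b|\le5R$. By (10) and (11),

$$\psi(x+a)-\varepsilon\le s(\tau_{a+b}M)\le s(\tau_bM)+\varepsilon\le\psi(x)+2\varepsilon.$$

Let $a^*\le2R$ be the supremum of the $R$-local sure losses, or $0$ if there are none. By continuity of $\psi$,

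$$\psi(x+a^*)-\psi(x)\le3\varepsilon\qquad\text{for all }x\in[-R,R].\tag{12}$$

**Step 4: conclusion.** Take $\lambda$ from the local part of Lemma 2, and let $\mu\in\mathcal P_R$. The first implication in (4), together with $\min I_\mu\le U_\lambda(\mu)$, gives $m(\mu)\le U_\lambda(\mu)+a^*$. The inequality $U_\lambda(\mu)\le m(\mu)+a^*$ is trivial if $m(\mu)=\max I_\mu$. Otherwise it follows from the second implication as $c\downarrow m(\mu)$.

Both $m(\mu)$ and $U_\lambda(\mu)$ lie in $[-R,R]$. By (12) and the monotonicity of $\psi$,

$$|\psi(m(\mu))-\psi(U_\lambda(\mu))|\le3\varepsilon.$$

Adding (11) with $b=0$ gives $d_R(s)\le4\varepsilon$. ∎

### D.2 Proof of Corollary 2

Here $s$ is internal and $\psi$ is the identity. Identifying random variables with their laws, we have $U_\lambda(tX)=tU_{t\lambda}(X)$ for $t>0$. Homogeneity of $s$ then gives $d_R(s)=R\,d_1(s)$. If $d_1(s)>0$, Theorem 3 yields $L_H^{\mathrm b}(s)=\Theta(H)$.

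If $d_1(s)=0$, then $s=U_\lambda$ on $\mathcal P_1$ for some $\lambda$. For any bounded $X$ and all small $t>0$,

$$s(X)=s(tX)/t=U_{t\lambda}(X).$$

Letting $t\downarrow0$ shows that $s$ is $U_0$, $U_{-\infty}$ or $U_{+\infty}$. Each of these is optimized exactly by its exponential planner. ∎
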